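\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\re}{Re}

\title{Sparse Gaussian Mixture Decomposition Is Tractable for Spheres
and Intractable for Ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a non-negative signal can be decomposed efficiently into a
nearly minimal number of Gaussians with positive weights. For spherical
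Gaussians of arbitrary widths the answer is yes. In every fixed dimension we
give a polynomial-time method that exceeds the target error by a factor
$1+\delta$ and the optimal number of components by a polylogarithmic factor.
For ellipsoidal Gaussians the answer is no, already for images. We prove that
the planar problem is at least as hard as sparse regression with an arbitrary
Boolean design matrix. Consequently, unless NP has randomized
quasi-polynomial algorithms, no efficient method comes within a factor
$2^{(\log k)^{1-\delta}}$ of the optimal number of components on $k\times k$
images, even if it is allowed a polynomially larger error. The same
obstruction applies to fitting a planar Gaussian mixture to sample points.
\end{abstract}

\section{Introduction}
Writing a non-negative signal as a short sum of Gaussians is a standard way
of compressing it, for instance in the coarse-graining of density maps in
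electron microscopy \cite{JS16,Kaw18}. Zickert and Yarman \cite{ZY19} ask for
an algorithm that returns a Gaussian mixture model (GMM) with a small residual
and as few components as that residual permits. They propose a greedy method,
and they allow ellipsoidal components because these give sparser
representations than spherical ones. In this work we determine whether any
efficient algorithm can meet their goal.

Earlier theory may be divided into three groups. The first bounds the number
of Gaussians needed for a class of functions \cite{EHR19,MWY24}, without
comparing to the optimum for the signal at hand. The second shows that sparse
approximation is hard when the dictionary is part of the input
\cite{Nat95,AK98,FKT15}, which leaves open the case of a fixed geometric
dictionary. The third concerns learning a GMM from samples. Here there are
algorithms that return a mixture \cite{LS17} or a more general density
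\cite{CK26}, and there are lower bounds \cite{DKS17,TD18,BRST21} in which the
dimension grows with the instance.

Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:hard}) is that
with ellipsoidal Gaussians the goal cannot be met even approximately. It
differs from the lower bounds just cited in that it has all of the following
features.
\begin{enumerate}
\item The dictionary is fixed and the dimension is two.
\item The algorithm may exceed the optimal number of components by an almost
polynomial factor, and the error by a polynomial factor.
\item The reduction loses only a polylogarithmic factor, so stronger lower
bounds for the underlying regression problem carry over automatically.
\end{enumerate}
The proof hides a periodic array of small tomography problems under a large
number of plane waves with random phases. Since the weights are positive, a
sparse GMM must spend almost all of the background intensity on long thin
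Gaussians aligned with these waves. Those Gaussians can correct the signal
cheaply in all directions except three. The remaining Gaussians are thereby
forced to give a sparse solution of a tomography problem with three
projections.

We complement this with an algorithm (Theorem \ref{thm:sph}) which is nearly
optimal among mixtures of spherical Gaussians, for every signal and without
any separation assumption. On the line all Gaussians are spherical. The
obstruction therefore appears exactly when ellipsoids become available.

The paper is structured as follows. Section \ref{sec:problem} fixes the
problem. Section \ref{sec:method} presents and analyses the method for
spherical Gaussians. Section \ref{sec:theory} proves the lower bound, and
section \ref{sec:conc} concludes.

\section{Problem statement}\label{sec:problem}
By a \emph{Gaussian} we mean a positive multiple of a non-degenerate normal
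density on $\R^n$, and by a GMM a finite sum of Gaussians. A GMM is
\emph{spherical} if each of its covariance matrices is a multiple of the
identity. We write $\gamma_\sigma$ for the centred normal density with
covariance $\sigma^2I$, and call $\sigma$ its width.

The dimension $n$ is fixed. A signal is an array
$d\in[0,1]^{k\times\dots\times k}$ with $k\ge2$, whose entries have
polylogarithmically many bits. We regard it as a function on the set $Y$ of
centres of the unit cells of the box $[0,k]^n$. The \emph{error} of a GMM $h$
is
\[
\Big(k^{-n}\sum_{y\in Y}(d(y)-h(y))^2\Big)^{1/2}.
\]
Let $M(d,\epsilon)\ge1$ be the least number of components of a GMM with means
in the box and error at most $\epsilon$. Define $M_{\rm sph}(d,\epsilon)$ in
the same way with spherical GMMs. The means of a GMM returned by an algorithm
are not restricted.

Fix any constants $0<\alpha<\alpha'$. We say that an algorithm has
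\emph{overhead} $\rho(k)\ge1$ if, given $d$ and a number
$M\ge M(d,k^{-\alpha'})$, it returns with probability at least $2/3$ a GMM
such that
\begin{enumerate}
\item the error is at most $k^{-\alpha}$, and
\item the number of components is at most $\rho(k)M$.
\end{enumerate}

\section{Proposed method for spherical Gaussians}\label{sec:method}
The method fits the signal on every dyadic cube, selects a partition by
dynamic programming, and ends with one non-negative least squares fit. The
optimization over trees is as in \cite{Don97}, and the shifting of the dyadic
grid is as in \cite{Aro98}.

Fix $0<\delta<1$ and let $0<\epsilon\le1/2$. Put
$L=\lceil C_0\log(k/\epsilon)\rceil$, where $C_0=C_0(n,\delta)$ is large. Let
$k'$ be the least power of two with $k'\ge k$. For a cube $Q$ of side
$\ell=\ell_Q$, let $Q^+$ be its neighbourhood of radius $\ell/L$ in the
maximum norm, and let $3Q$ be the concentric cube of side $3\ell$. Let
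$\mathcal D(Q,\sigma)$ consist of the spherical Gaussians of height one and
width $\sigma$ centred in $(\sigma/L)\Z^n\cap3Q$.

\begin{algorithm}
\caption{Spherical GMM decomposition}\label{alg}
\begin{algorithmic}[1]
\For{each shift $z\in\{0,\dots,k'-1\}^n$}
\For{each dyadic subcube $Q$ of $[0,2k')^n-z$ with $\ell_Q\ge1$}
\State $E(Q)\gets\min_u\sum_{y\in Y\cap Q^+}(d(y)-u(y))^2$, where $u$ ranges
over combinations of $\mathcal D(Q,\ell_Q/L^2)$ with coefficients in
$[0,Lk^{2n}]$
\EndFor
\EndFor
\State Among all shifts, find a dyadic partition $\mathcal P$ with the fewest
cubes subject to $\sum_{Q\in\mathcal P}E(Q)\le(1+\delta)\epsilon^2k^n$
\State \Return the non-negative least squares fit to $d$ from
$\bigcup_{Q\in\mathcal P}\mathcal D(Q,\ell_Q/L^3)$
\end{algorithmic}
\end{algorithm}

The partition is found by computing, from the leaves upwards, the least value
of $\sum E(Q)$ for each cube and each number of parts. The other steps are
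convex quadratic programs, which it suffices to solve to accuracy $e^{-L^2}$.
The running time is thus polynomial in $k$ and $\log(1/\epsilon)$.

The analysis uses a standard form of Gaussian quasi-interpolation, cf.\
\cite{MS07}.

\begin{lemma}\label{lem:lattice}
Let $F=\gamma_t*\mu\le H$, where $\mu$ is a positive measure. Let
$\sigma\le t/\sqrt2$ and let $L$ be large. There are weights $a_y\ge0$,
$y\in(\sigma/L)\Z^n$, such that for all $x$
\[
\sum_ya_y\gamma_\sigma(x-y)=F(x)\big(1+O(e^{-L^2})\big).
\]
Each term has height at most $2H$, and the terms with $|y-x|\ge\sigma L$ sum
to $O(He^{-L^2/4})$.
\end{lemma}
\begin{proof}
Put $t'=(t^2-\sigma^2)^{1/2}$ and $a_y=(\sigma/L)^n(\gamma_{t'}*\mu)(y)$. We
have $\gamma_{t'}(y-z)\gamma_\sigma(x-y)=\gamma_t(x-z)\gamma_{\sigma'}(y-c)$,
where $\sigma'\ge\sigma/\sqrt2$ and $c$ does not depend on $y$. By Poisson
summation, $(\sigma/L)^n\sum_y\gamma_{\sigma'}(y-c)=1+O(e^{-L^2})$.
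Integrating against $d\mu(z)$ proves the formula. The bound on the heights
follows from positivity, and it implies the tail bound.
\end{proof}

\begin{theorem}\label{thm:sph}
Algorithm \ref{alg} returns a spherical GMM with error at most
$(1+\delta)\epsilon$ and with
$O\big(M_{\rm sph}(d,\epsilon)\log^{5n+1}(k/\epsilon)\big)$ components.
\end{theorem}
\begin{proof}
In this proof, negligible means at most $(k/\epsilon)^{O(1)}e^{-cL^2}$.

\emph{A small admissible partition exists.} Let $f$ be an optimal spherical
GMM, with $M=M_{\rm sph}(d,\epsilon)\le k^n$ components. Then $f\le2k^n$ on
$Y$. Call a component \emph{fine} for $Q$ if its width is less than
$\max(1,2\ell/L^2)$. Starting from the root, subdivide $Q$ whenever
$\ell\ge2$ and some fine component has its mean within maximum-norm distance
$\ell+L$ of $Q$. A component causes $O(L^n)$ subdivisions at each level, so
for every shift we get a partition into $O(ML^{n+1})$ cubes.

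A cube of side one has $E(Q)=0$. Consider a larger cube of the partition. The
mean of a fine component is at least $\ell/2+L$ away from $Q^+$. Comparing
with its value at the grid point nearest to its mean, we see that the
component is negligible on $Q^+$. The other components have width at least
one, hence height $O(k^n)$. Their sum has the form $\gamma_{2\ell/L^2}*\mu$,
so Lemma \ref{lem:lattice} gives, up to a negligible term,
\[
E(Q)\le\sum_{y\in Y\cap Q^+}(d(y)-f(y))^2.
\]
The set $Q^+$ contains at most $(1+4/L)^n\ell^n$ cell centres. Hence, for
fixed $y$ and on average over $z$, the number of dyadic cubes of all sizes
with $y\in Q^+\setminus Q$ is $O(L^{-1}\log k)\le\delta/2$. For some shift the
partition is therefore admissible.

\emph{The local fits can be glued.} Let $u_Q$ be the minimizer defining
$E(Q)$. Let $\chi_Q$ be the convolution of $\gamma_{\ell/L^2}$ with the
indicator of the $\ell/(2L)$-neighbourhood of $Q$. Order $\mathcal P$ by
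decreasing size and form the Whitney-type partition of unity
$\psi_Q=\chi_Q\prod(1-\chi_{Q'})$, where the product is over earlier cubes
with $Q'^+\cap Q^+\ne\emptyset$. Up to negligible terms, $\psi_Q$ vanishes
outside $Q^+$ and $\sum\psi_Q=1$ on the box. By convexity,
$\sum_Y(d-\sum_Q\psi_Qu_Q)^2$ exceeds $\sum_QE(Q)$ at most negligibly.

Each factor of $\psi_Qu_Q$ has the form $\gamma_\sigma*\mu$ with $\mu\ge0$,
and there are $O(1)$ factors for each size of cube. Inverse variances add when
Gaussians are multiplied, so $\psi_Qu_Q=\gamma_t*\mu_Q$ with $\mu_Q\ge0$ and
$t\ge c\ell/L^2$. Apply Lemma \ref{lem:lattice} with $\sigma=\ell/L^3$ and
keep the terms centred in $3Q$. The change is negligible on $Q^+$, and outside
$Q^+$ both functions are negligible. The final fit thus has error at most
$(1+\delta)\epsilon$, and it uses $O(L^{4n})$ Gaussians per cube.
\end{proof}

\section{Theoretical limits for ellipsoidal Gaussians}\label{sec:theory}
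We reduce from the following \emph{regression problem}. The input is a matrix
$A\in\{0,1\}^{m\times p}$ and an integer $s\le p$. It is promised that
$Ab^*=\one$ for some $b^*\in\{0,1\}^p$ with at most $s$ non-zero entries. The
task is to find a sparse real vector $b$ with $|Ab-\one|_2\le1$.

We first turn such an instance into an image. One lemma then shows that a
sparse solution gives a sparse GMM, and four lemmas give the converse. The
main theorem follows in section \ref{sec:hard}.

Let $N=4(m+1)(p+1)$, which we may assume to be large, and put
\begin{gather*}
L=\lceil\log N\rceil,\qquad\tau=N^{-6},\qquad T=N^D,\qquad\theta=T^{-3/2},\\
K=T^{40},\qquad W=T^{83},\qquad\Lambda=T^{170}.
\end{gather*}
We write $X\lesssim X'$ if $X\le N^CX'$ with $C$ independent of $D$. The
integer $D$ is an absolute constant, so large that every such factor $N^C$
below is less than $T^{1/10}$. A quantity is \emph{negligible} if it is
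$O(T^{-C})$ for every $C$; an example is $e^{-cL^2}$.

Points of the plane are written $x=(u,v)$. We put $e(t)=e^{2\pi it}$ and
$t_\lambda(x)=u+\lambda v$, and identify a vector $\xi$ with the linear form
$\xi\cdot x$. For a Gaussian $G$ with covariance $\Gamma$, let
$\sd_G(\xi)=(\xi^T\Gamma\xi)^{1/2}$. We use three elementary facts.
\begin{enumerate}[(G1)]
\item $|\int G\,e(\xi\cdot x)|=\exp(-2\pi^2\sd_G(\xi)^2)\int G$.
\item Multiplying $G$ by a spherical Gaussian of width $\sigma$ preserves its
principal axes, and replaces each principal standard deviation $\sigma'$ by
$(\sigma^{-2}+\sigma'^{-2})^{-1/2}\ge\min(\sigma,\sigma')/\sqrt2$. For a
linear form $t$, multiplying by $\gamma_\sigma(t(x)-r)$ has the same effect on
$\sd(t)$. If $\sd_G(t)\le\sigma$, the latter operation shrinks no standard
deviation by more than a factor $\sqrt2$.
\item $\sd_G(\xi)\ge|\xi\cdot x|/(x^T\Gamma^{-1}x)^{1/2}$ for every $x\ne0$.
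\end{enumerate}

\subsection{Encoding a linear system as an image}
\paragraph{Sites.} We convert $A$ into a tomography problem with three
projections, using alternating cycles of the kind familiar from discrete
tomography, cf.\ \cite{GGP99}.

Append to $A$ a zero column, numbered $0$, and extend each solution of
$Ab=\one$ by $b_0=p-\sum_{j\ge1}b_j$. Form a matrix $\tilde A$ with rows
$0,\dots,2m$ by stacking a row of ones, the matrix $A$, and the Boolean
complement of $A$. Every column of $\tilde A$ has $m+1$ ones, and $\tilde Ab$
is the same for all solutions.

Give row $0$ the length $1$ and row $i\ge1$ the length $2i$. To each column
attach a closed walk on $\Z$. It first steps up by the lengths of the rows in
which the column has a one, beginning with row $0$. It then steps down by the
same lengths in the same order. By parity and monotonicity, the walk visits
$2m+2$ distinct integers. We place the walks in disjoint subintervals of
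$[0,N^2]$. Each step $\nu\to\nu'$ gives two \emph{sites} of that column,
\[
\text{a positive site }N^2(\nu'-\nu,\nu'+\nu)\quad\text{and a negative site }
N^2(0,2\nu).
\]
There are $4(m+1)$ sites per column and $N$ in all. For a site $q$ of column
$j$, put $b[q]=\pm b_j$ according to the sign of $q$.

A \emph{site line} is a level line of $t_{-1}$, $t_0$ or $t_1$ that contains a
site. Parallel site lines have levels at least $N^2$ apart. The construction
has the following properties.
\begin{enumerate}[(S1)]
\item A site line of $t_{\pm1}$ contains exactly two sites. They belong to the
same column and have opposite signs. These lines link all sites of a column
into one cycle.
\item If row $i$ has length $\ell$, each of the lines $t_0=\pm N^2\ell$
contains one positive site from each column with a one in row $i$, and no
other sites. The line $t_0=0$ contains exactly the negative sites.
\end{enumerate}
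In particular, the sum of $b[q]$ along a site line is the same for all
solutions $b$.

Let $\psi(u,v)=\exp(-u^2/2N^2-v^2/2\tau^2)$, and draw $\zeta$ uniformly from
$[0,1/K)^2$. Define
\[
P_b(x)=\sum_{y\in K\Z^2}\sum_q\psi(x-y-q)
\big(2N+b[q]\cos2\pi(u+\zeta\cdot y)\big).
\]
A site with $b[q]=0$ carries a single Gaussian, whereas the other sites carry
about $N$ oscillations. By linear programming we find a possibly dense
solution $b^0\in[0,1]^p$ of $Ab=\one$. We put $P=P_{b^0}$.

\paragraph{Waves.} Let
$\Xi=(\zeta+K^{-1}\Z^2)\cap([\frac12,\frac32]\times[-N^7,N^7])$, and call
$\xi_2/\xi_1$ the \emph{slope} of $\xi$. Let $\F$ consist of those $\xi\in\Xi$
for which
\begin{enumerate}[(F1)]
\item the slope differs from each of $-1,0,1$ by at least $1/T$, and
\item $|\det(\xi,\eta)|\ge T^{-82}$ for all $\eta\in K^{-1}\Z^2$ with
$0<|\eta|\le3N^7$.
\end{enumerate}
Taking $\eta=\xi'-\xi$ shows that
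\begin{equation}\label{eq:sep}
|\det(\xi,\xi')|\ge T^{-82}\quad\text{for distinct }\xi,\xi'\in\F.
\end{equation}
Draw independent uniform phases $\phi_\xi\in[0,1)$, and define
\begin{equation}\label{eq:signal}
d_0(x)=\theta+P(x)+\frac{T^2}{K^2}\sum_{\xi\in\F}
\big(1-\cos2\pi(\xi\cdot x-\phi_\xi)\big).
\end{equation}
The mean level of the waves is $B=T^2K^{-2}|\F|\lesssim T^2$. Our signal is
\[
d=\mathcal Ed_0\quad\text{on }\Omega=[-\Lambda L,\Lambda L]^2,
\qquad\mathcal E(x)=\exp(-|x|^2/2\Lambda^2).
\]
It satisfies $0\le d\le H$ for an explicit $H$ with $1\le H\lesssim T^2$, and
its Lipschitz constant is $T^{O(1)}$.

Divide the range of slopes into $\lesssim T^{60}$ intervals $I$ of length
$T^{-60}$, called \emph{sectors}. Let $\F_I$ be the part of $\F$ with slope in
$I$. By \eqref{eq:sep}, $|\F_I|\le3T^{22}$. With the Fej\'er kernel
$F(t)=\sum_{|j|<T^4}(1-|j|T^{-4})e(jt)$, which takes values in $[0,T^4]$, put
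\[
\Theta_I(x)=\sum_{\xi\in\F_I}\big(1-F(\xi\cdot x-\phi_\xi)\big).
\]
Given $\zeta$, the terms are independent and have mean zero. Hoeffding's
inequality on a net of $T^{O(1)}$ points shows that, with probability
$1-o(1)$,
\begin{equation}\label{eq:flat}
\sup_\Omega|\Theta_I|\lesssim T^{15}\quad\text{for every sector }I.
\end{equation}
We assume \eqref{eq:flat} from now on. All random numbers may be drawn with
$L^3$ bits.

\subsection{From a sparse solution to a sparse mixture}
\begin{lemma}\label{lem:yes}
With probability $1-o(1)$ there is a GMM with means in $\Omega$ and at most
\[
M^*=C(\Lambda/K)^2NmsL^4
\]
components, whose distance to $\mathcal Ed_0$ is negligible in both
$L^\infty(\R^2)$ and $L^1(\R^2)$.
\end{lemma}
\begin{proof}
Let $Z(x)=\sum_q(b^0-b^*)[q]\,e(u)\psi(x-q)$. The sites have integer
coordinates, so
\[
\hat Z(\xi)=\hat\psi(\xi_1-1,\xi_2)\sum_q(b^0-b^*)[q]\,e(-\xi\cdot q).
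\]
We have $|\hat Z|+|\nabla\hat Z|\lesssim1$. Since $b^0$ and $b^*$ have the
same sums along site lines, $\hat Z$ vanishes at the slopes $-1,0,1$. By
Poisson summation,
\[
P-P_{b^*}=K^{-2}\re\sum_{\xi\in\zeta+K^{-1}\Z^2}\hat Z(\xi)e(\xi\cdot x),
\]
and the terms outside $\Xi$ have negligible sum. Thus, up to a negligible
term,
\begin{gather*}
d_0-P_{b^*}=\theta+B+\re\sum_{\xi\in\Xi}c_\xi e(\xi\cdot x),\\
K^2c_\xi=\hat Z(\xi)-T^2e(-\phi_\xi)1_\F(\xi).
\end{gather*}
We claim that with probability $1-o(1)$
\begin{equation}\label{eq:wiener}
\sum_{\xi\in\Xi}|c_\xi|-B\lesssim T^{-2}.
\end{equation}
There are $\lesssim K^2/T$ frequencies that violate (F1), and at each of them
$|\hat Z|\lesssim1/T$. The part of the frequency rectangle where (F2) fails
has area $\lesssim\sum_\eta T^{-82}/|\eta|\lesssim T^{-2}$. By Markov's
inequality for $\zeta$, with probability $1-o(1)$ it contains
$\lesssim K^2T^{-2}$ points of $\Xi$. Finally, for $\xi\in\F$,
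\[
K^2|c_\xi|\le T^2-\re\big(\hat Z(\xi)e(\phi_\xi)\big)
+\frac{|\hat Z(\xi)|^2}{2T^2}.
\]
The sum of the middle terms has mean zero and variance $\lesssim K^2$. Its
absolute value is therefore $\lesssim K$ with probability $1-o(1)$. This
proves \eqref{eq:wiener}.

Let $\beta=\exp(2\pi^2T^{-4})$. By \eqref{eq:wiener},
$\beta\sum|c_\xi|\le B+\theta$. Up to a negligible term, $d_0-P_{b^*}$ is
therefore a non-negative constant plus $\lesssim K^2$ functions
$|c_\xi|(\beta+\cos2\pi t)$, where $t$ is $\xi\cdot x$ plus a phase. Now
\[
\beta+\cos2\pi t=\gamma_{T^{-2}}*\big(\beta(1+\cos2\pi t)\big).
\]
By Lemma \ref{lem:lattice}, each such function is approximated on $\Omega$ by
$\lesssim T^2\Lambda$ Gaussians in the variable $t$. Their total number is
$\lesssim T^{252}$, which is less than $(\Lambda/K)^2=T^{260}$.

It remains to represent $P_{b^*}$ at $O((\Lambda L/K)^2)$ points $y$. A site
with $b^*[q]=0$ needs one Gaussian. There are $O(ms)$ other sites. For these,
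$|b^*[q]|\le N$, so the oscillating factor is the convolution of
$\gamma_{1/10}$ with a positive function. Lemma \ref{lem:lattice} approximates
it on $|u-y_1-q_1|\le NL$ with $O(NL^2)$ terms, and we multiply these by
$\psi(x-y-q)$.

Multiplying all terms by $\mathcal E$ gives non-degenerate Gaussians with
covariance at most $\Lambda^2I$. Their sum is $\lesssim T^2\mathcal E$
everywhere, so it is negligible outside $\Omega$. In particular, terms with
mean outside $\Omega$ have negligible height and can be dropped.
\end{proof}

\subsection{From a sparse mixture to a sparse solution}
Let $C_1$ be a large absolute constant. Call a GMM $h$ \emph{accurate} if
$\int_\Omega|h-d|\le T^{-C_1}$, or if its root mean square error is at most
$T^{-C_1}$ on a regular $k\times k$ grid in $\Omega$ with $k\ge T^{C_1}$. In
this subsection $h$ is accurate and has $M\le\rho M^*$ components, where
$1\le\rho\le N$. In particular $M\lesssim(\Lambda/K)^2$.

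The first lemma localizes $h$ to a window of size $W$. Call a Gaussian
\emph{short} if its covariance is at most $W^2I/4$, and \emph{long} otherwise.

\begin{lemma}\label{lem:window}
There are a point $x_0$ with $|x_0|\le\Lambda$ and a family $\G$ of at most
$M$ Gaussians such that, with $w(x)=\exp(-|x-x_0|^2/2W^2)$:
\begin{enumerate}[(a)]
\item $h$ has $O(\rho(W/K)^2NmsL^6)$ means within distance $2WL$ of $x_0$;
\item $\int_{\R^2}|\sum_\G G-wd_0|\le1/T$, and each $G\in\G$ has height
$\lesssim T^2$ and covariance at most $4W^2I$;
\item $\G$ has $\lesssim(W/K)^2$ short members, and a member with covariance
at most $L^2I$ has its mean within distance $1$ of a mean of $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first remove components that are very large between grid points. In this
paragraph $\Omega$ carries normalized measure. Let $\bar h=\min(h,2H)$. A
Gaussian is unimodal on every line, so $\bar h$ has variation at most $4HM$ on
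every line. Comparing Riemann sums with integrals gives, for either kind of
accuracy, $\int|\bar h-d|\le\epsilon:=T^{C-C_1}$ with $C$ absolute. Hence
$\{h>2H\}$ has measure at most $\epsilon$. Suppose that a component $g$
satisfies $g(x_*)>8H$ for some $x_*\in\Omega$. By log-concavity, the homothety
with centre $x_*$ and ratio $1/\log(8H/\epsilon)$ maps
$\{g\ge\epsilon\}\cap\Omega$ into $\{g>2H\}\cap\Omega$. The former set thus
has measure at most $\epsilon\log^2(8H/\epsilon)$. Let $h'$ be $h$ with all
such components deleted. Outside the exceptional sets just described,
$|h'-d|\le|\bar h-d|+M\epsilon$, and on them $|h'-d|\le8HM$. Returning to
Lebesgue measure, we get $\int_\Omega|h'-d|\le T^{-2}$ if $C_1$ is large.

Choose $x_0$ by the pigeonhole principle among $c(\Lambda/WL)^2$ disjoint
discs. This gives (a). The function $w/\mathcal E$ is a spherical Gaussian of
height at most $2$, width $W'\in[W,2W]$ and centre $x_0'$, where
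$|x_0'-x_0|\le1$. Consider $G=gw/\mathcal E$ for the components $g$ of $h'$.
On $\Omega$ we have $G\le8Hw/\mathcal E$, which is negligible for
$|x-x_0|\ge WL$. If the mean of $G$ lies outside the disc $|x-x_0|\le WL$, then
the maximum of $G$ over the disc is attained on its boundary. In that case $G$
is negligible on all of $\Omega$, and we discard it. The remaining Gaussians
form $\G$. They have height at most $16H$ and negligible mass outside
$\Omega$, which gives (b).

If $G$ has covariance $\Gamma$, the means of $G$ and $g$ are related by
\[
\mu_G-x_0'=(I-\Gamma/W'^2)(\mu_g-x_0').
\]
For short $G$ this gives $|\mu_g-x_0|\le2WL$ and
$|\mu_G-\mu_g|\le2L\|\Gamma\|/W$. Together with (a), this proves (c).
\end{proof}

Say that $G$ \emph{sees} $\xi$ if $\sd_G(\xi)\le L$. Suppose that $G$ sees two
vectors of length $\lesssim1$ whose determinant is at least $T^{-82}$ in
absolute value. Then its principal standard deviations are $\lesssim T^{82}$,
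so it is short. By \eqref{eq:sep}, a long Gaussian sees at most one element of
$\F$. Let $\U$ be the set of long $G\in\G$ that see an element of $\F$, and
put
\[
R=\sum_{G\in\G\setminus\U}G.
\]
The next lemma is the key step. It says that $\U$ uses up almost all of the
background. The division into sectors and strips is borrowed from Fourier
analysis, cf.\ \cite{Fef73}.

\begin{lemma}\label{lem:lock}
$\sum_{G\in\U}\int G\ge(B-\theta)\int w$.
\end{lemma}
\begin{proof}
Fix a sector $I$ with midpoint $\lambda$, and say that $G$ sees $I$ if it sees
an element of $\F_I$. Let $\U_I$ be the set of $G\in\U$ that see $I$; these
sets partition $\U$. Put $B_I=T^2K^{-2}|\F_I|\le3T^{-56}$ and $V=10T^{23}$.
Introduce the strip weights
\[
\omega_r(x)=\gamma_V(t_\lambda(x)-r),\qquad\int_\R\omega_r(x)\,dr=1.
\]

Suppose that $G\in\G\cup\{w\}$ does not see some $\xi\in\F_I$. We claim that
$\sd_{G\omega_r}(\xi)\ge L/2$. If $\sd_G(t_\lambda)\le V$, this is (G2).
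Otherwise $\sd_{G\omega_r}(t_\lambda)\ge V/\sqrt2$, while the form
$\xi/\xi_1-t_\lambda$ has standard deviation at most $2WT^{-60}=V/5$, and the
claim follows again. By (G1), the term of $\int G\omega_r\Theta_I$ belonging
to $\xi$ is then a negligible multiple of $\int G\omega_r$. Any single term is
at most $\int G\omega_r$, because $F\ge0$.

Next we test the waves against $w\omega_r\Theta_I$. The frequencies that arise
are $j\xi\pm\xi'$ with $\xi\in\F_I$, $j\ne0$ and $\xi'\in\F\cup\{0\}$.
Non-zero multiples of $\xi$ are covered by the claim, with $G=w$. If
$\xi'\notin\{0,\xi\}$, apply (G3) to $w\omega_r$ with $x=(-\xi_2,\xi_1)$. The
numerator is at least $T^{-82}$, and
\[
x^T\Gamma^{-1}x=|\xi|^2W^{-2}+t_\lambda(x)^2V^{-2}\lesssim W^{-2},
\]
so the standard deviation exceeds $L$. Only the zero frequency survives.
Hence, up to a negligible multiple of $\int w\omega_r$,
\[
\int w\omega_r(d_0-P)\Theta_I=(1-T^{-4})B_I\int w\omega_r.
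\]
Combining these observations, and omitting terms whose integral over $r$ is
negligible, we obtain
\begin{multline}\label{eq:strip}
(1-T^{-4})B_I\int w\omega_r\le\sum_{G\in\U_I}\int G\omega_r\\
+\int\omega_r|\Theta_I|\Big(wP+\Big|\sum_\G G-wd_0\Big|
+\sum_{G\text{ short, sees }I}G\Big).
\end{multline}
We integrate \eqref{eq:strip} over all $r$ outside an excluded set described
below, and sum over $I$. We may use \eqref{eq:flat} for $wP$ and for each $G$,
since their masses outside $\Omega$ are negligible. As
$\int wP\lesssim(W/K)^2$, the first two terms in the parenthesis contribute
$\lesssim T^{75}(W/K)^2$ in total.

Let $G$ be short and see some sector, and let $\ell$ be the standard deviation
of $v$ under $G$. Each slope $\lambda'$ that it sees has
$\sd_G(t_{\lambda'})\le2L$. These slopes therefore lie in an interval of
length $4L/\ell$. Moreover $(\det\Gamma)^{1/2}\le2L\ell$, so
$\int G\lesssim T^2\ell$. There are two cases.
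\begin{itemize}
\item If $\ell\le T^{60}$, then $G$ sees $\lesssim T^{60}/\ell$ sectors. By
\eqref{eq:flat}, its total contribution is $\lesssim T^{77}$.
\item If $\ell>T^{60}$, then $G$ sees $O(L)$ sectors, and
$\sd_G(t_\lambda)\le V$ in each of them. In these sectors we exclude all $r$
within distance $VL$ of $t_\lambda(\mu_G)$. The remaining contribution of $G$
is negligible. Since $\int w\omega_r\le\sqrt{2\pi}\,W$, the exclusion lowers
the left side by $\lesssim T^{-56}VW\lesssim T^{50}$.
\end{itemize}
There are $\lesssim(W/K)^2$ short Gaussians, and $K^2=T^{80}$. The total loss
is therefore $\lesssim T^{-3}W^2$. Since $\sum_IB_I=B$,
$T^{-4}B\lesssim T^{-2}$ and $\int w=2\pi W^2$, the lemma follows.
\end{proof}

It follows that $R$ is concentrated at the sites. The \emph{box} of a site $q$
is $q+[-2NL,2NL]\times[-2\tau L,2\tau L]$. Let $S_0$ be the union of the
boxes, and let
\[
S_1=\Big\{z:|z|\le TN,\ \min_{a=-1,0,1}|t_a(z)|\le N^5\Big\}\setminus S_0.
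\]

\begin{lemma}\label{lem:patch}
There is $y\in K\Z^2$ with $|y-x_0|\le W$ such that $h$ has $O(\rho NmsL^6)$
means within distance $K/3$ of $y$, and
\[
\int_{y+S_0}R=O(N^3\tau),\qquad\int_{y+S_1}R\lesssim T^{-1/2}.
\]
\end{lemma}
\begin{proof}
For $z\in\R^2$ consider
\[
\chi_z(x)=\sum_{y\in K\Z^2}\gamma_\tau(x-y-z)
=K^{-2}\sum_{\eta\in K^{-1}\Z^2}e^{-2\pi^2\tau^2|\eta|^2}e(\eta\cdot(x-z)).
\]
The terms with $|\eta|>3N^7$ have negligible sum. By (F2), a member of $\U$
sees none of the remaining $\eta\ne0$. So $\int G\chi_z=K^{-2}\int G$ for
$G\in\U$, up to a negligible term. For the same $\eta$ and for $\xi\in\F$,
condition (F2) gives $|\eta\pm\xi|\ge T^{-82}/|\xi|\ge L/W$. So
$\int w(d_0-P)\chi_z=K^{-2}(B+\theta)\int w$, again up to a negligible term.
Subtracting and using Lemma \ref{lem:lock}, we find
\begin{equation}\label{eq:stray}
\int R\chi_z\le3\theta K^{-2}\int w+\int wP\chi_z.
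\end{equation}

For $z\in S_1$ the last term is negligible. Cover $S_1$ by $\lesssim T$ discs
of radius $\tau$ centred in $S_1$. Since $R\ge0$, we get
$\sum_y\int_{y+S_1}R\lesssim\theta T(W/K)^2$.

Next integrate \eqref{eq:stray} over $z\in S_0$. The function
$\int_{S_0}\chi_z\,dz$ is at most $1$ everywhere and at least $1/5$ on
$K\Z^2+S_0$. Also $\int wP=O(N^3\tau(W/K)^2)$. Hence
$\sum_y\int_{y+S_0}R=O(N^3\tau(W/K)^2)$.

There are at least $(W/K)^2$ points $y\in K\Z^2$ with $|y-x_0|\le W$. Markov's
inequality, applied to these two sums and to Lemma \ref{lem:window}(a), gives
the required point.
\end{proof}

\begin{lemma}\label{lem:decode}
From the means of $h$ one can compute, in polynomial time, a vector $b$ with
$|Ab-\one|_2\le1$ and $O(\rho sL^8)$ non-zero entries.
\end{lemma}
\begin{proof}
Let $y\in K\Z^2\cap\Omega$ and $r\in7L^2\Z\cap[0,N]$. Call a site $q$
\emph{active} if $h$ has a mean within distance $3L^2$ of $y+q+(r,0)$. Let
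$J(y,r)$ be the set of columns all of whose sites are active. For each pair
$(y,r)$, the algorithm solves the least squares problem on the columns in
$J(y,r)$. It returns the sparsest solution whose residual is at most one.

Take $y$ from Lemma \ref{lem:patch}. The discs that define activity are
disjoint as $q$ and $r$ vary. So for some $r$ there are $O(\rho msL^8)$ active
sites, and then $|J(y,r)|=O(\rho sL^8)$. We show that this set supports an
approximate solution. Write $R_y(z)=R(y+z)/w(y)$ and $P_y(z)=P(y+z)$, and note
that $w(y)\ge e^{-1/2}$.

\emph{Step 1: $R_y$ and $P_y$ have nearly the same projections.} For a site
line $\{t_a=c\}$, put
\[
\Psi(z)=e(-t_a(z))\exp\Big(-\frac{(t_a(z)-c-r)^2}{2L^2}
-\frac{|z|^2}{2(16TL)^2}\Big).
\]
Let $G\in\U$ see a frequency of slope $\lambda$, and let $x$ be a unit vector
along its long axis. Then $|t_\lambda(x)|\le4L/W$, so
$|x_2|\ge1/(2+2|\lambda|)$. By (F1),
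\[
|t_a(x)|\ge\frac{|\lambda-a|}{4+2|\lambda-a|}-\frac{4L}W\ge\frac1{8T}.
\]
Two applications of (G2) show that $t_a$ has standard deviation at least $L/2$
under $G(y+\cdot)|\Psi|$. Hence $\int G(y+\cdot)\Psi$ is negligible.

The constant and the waves in \eqref{eq:signal} also have negligible integrals
against $\Psi$. For the waves this follows from (F1) and (G3), with
$x=(-a,1)$. Finally, $\Psi$ is negligible for $|z|>TN$, and
$w(y+z)/w(y)=1+O(TN/W)$ for $|z|\le TN$. Lemma \ref{lem:window}(b) now gives
\begin{equation}\label{eq:proj}
\Big|\int(R_y-P_y)\Psi\Big|\lesssim1/T.
\end{equation}

\emph{Step 2: the projections are sums over sites.} For each site put
\[
\Phi_q(z)=e(-z_1)\exp\big(-|z-q-(r,0)|^2/2L^2\big).
\]
Consider the difference between $\Psi$ and the sum of the $\Phi_q$ over the
sites on the line. It is $O(\tau L)$ on $S_0$, it is $O(1)$ on $S_1$, and it
is negligible elsewhere. The mass bounds of Lemma \ref{lem:patch} hold for
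$P_y$ as well as for $R_y$. So \eqref{eq:proj} yields
\[
\sum_{q:\,t_a(q)=c}\int(R_y-P_y)\Phi_q=O(N^3\tau^2L).
\]
By (G1), $\int P_y\Phi_q=\kappa\,b^0[q]$ up to a negligible term, where
\[
\kappa=\tfrac12e(\zeta\cdot y)\int\psi(z)e^{-|z-(r,0)|^2/2L^2}dz.
\]
Since $0\le r\le N$, we have $|\kappa|^{-1}=O(1/\tau L)$. Put
$\beta_q=\re(\kappa^{-1}\int R_y\Phi_q)$. Then along every site line
\begin{equation}\label{eq:lines}
\sum_q\beta_q=\sum_qb^0[q]+O(N^{-3}).
\end{equation}

\emph{Step 3: $\beta_q=O(N^{-3})$ if $q$ is not active.} Let $G$ be a term of
$R$. If its covariance is at most $L^2I$, then by Lemma \ref{lem:window}(c)
its mean is at least $2L^2$ away from $y+q+(r,0)$. Its contribution to
$\beta_q$ is then negligible. Otherwise, by (G2), one of the two coordinates
has standard deviation at least $L/2$ under $G(y+\cdot)|\Phi_q|$. If it is the
first coordinate, the contribution is negligible by (G1). If it is the second,
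then at least half of the mass of $G(y+\cdot)|\Phi_q|$ lies outside the box of
$q$. Outside that box, $\Phi_q$ is negligible except on $S_1$. By Lemma
\ref{lem:patch}, all such $G$ together contribute $\lesssim T^{-1/2}$.

\emph{Step 4: the solution.} For $j\in J(y,r)$ let $b_j=\beta_q$, where $q$ is
any positive site of column $j$. For the other columns let $b_j=0$. By (S1),
\eqref{eq:lines} and Step 3, we have $\beta_q=b[q]+O(N^{-2})$ at every site.
By (S2) and \eqref{eq:lines}, every entry of $Ab-\one$ is $O(1/N)$. Hence
$|Ab-\one|_2\le1$.
\end{proof}

\subsection{Hardness of decomposition and of learning}\label{sec:hard}
\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\alpha<\alpha'$. Suppose that GMM decomposition in
dimension $n$ has an algorithm with overhead $\rho(k)$. Then there is a
randomized algorithm for the regression problem which, with probability at
least $2/3-o(1)$, returns $b$ with $|Ab-\one|_2\le1$ and with
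\[
O\big(s\,\rho(k)\log^8N\big)
\]
non-zero entries. It makes one call to the decomposition algorithm, on a
signal with $k=N^{O(1)}$, and otherwise runs in polynomial time.
\end{theorem}
\begin{proof}
Let $k=T^{C_2}$, where $C_2$ is an integer with $C_2\ge C_1$ and
$\alpha C_2\ge C_1+4$. If $\rho(k)>N$, return $b^0$. Otherwise, suppose first
that $n=2$. Sample $d/H$ on the regular $k\times k$ grid in $\Omega$, round
the values to $L^3$ bits, and identify $\Omega$ with $[0,k]^2$. By Lemma
\ref{lem:yes}, with probability $1-o(1)$ this signal is within error
$k^{-\alpha'}$ of a GMM with at most $M^*$ components and means in the box.
Run the decomposition algorithm with $M=M^*$. When it succeeds, its output
multiplied by $H$ is accurate and has at most $\rho(k)M^*$ components. Now
apply Lemma \ref{lem:decode}.

For $n>2$, extend the signal constantly in the other variables. Very wide
Gaussians in those variables preserve the bound $M^*$. The restriction of the
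output to the planar slice with the smallest error is a planar GMM, and we
argue as before.
\end{proof}

We use the following result of Foster, Karloff and Thaler
\cite[Proposition 6]{FKT15}. Assume that SAT has no bounded-error randomized
algorithm with quasi-polynomial running time, and let $0<\delta<1$. Then there
are a polynomial $m(p)$, a function $s(p)$ and a constant $c>0$ such that no
randomized quasi-polynomial algorithm distinguishes the following two cases:
\begin{itemize}
\item the promise of the regression problem holds;
\item every real $b$ with $|Ab-\one|_2\le1$ has at least
$s\,2^{c(\log p)^{1-\delta}}$ non-zero entries.
\end{itemize}

\begin{cor}\label{cor:hard}
Make the above assumption on SAT, and let $0<\delta<1$.
\begin{enumerate}[(a)]
\item For $n\ge2$ and $0<\alpha<\alpha'$, no polynomial or quasi-polynomial
algorithm for GMM decomposition has overhead $2^{(\log k)^{1-\delta}}$.
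\item No algorithm can do the following in time polynomial in $M/\epsilon$:
given $M$, $\epsilon$ and independent samples from a mixture of at most $M$
Gaussians in $\R^2$, return with probability at least $2/3$ a mixture of at
most $M2^{(\log M)^{1-\delta}}$ Gaussians within total variation distance
$\epsilon$.
\end{enumerate}
\end{cor}
\begin{proof}
Both $\log k$ and $\log M^*$ are $O(\log p)$. For (a), run the algorithm of
Theorem \ref{thm:main} with a time limit, and check the residual and sparsity
of its output. Repeating this a few times distinguishes the two cases above,
with $\delta/2$ in place of $\delta$.

For (b), draw points from the density proportional to $d$ on $\Omega$ by
rejection sampling. Under the promise, Lemma \ref{lem:yes} shows that this law
is negligibly close in total variation to a mixture of at most $M^*$
Gaussians. Run the learner with $M=M^*$ and $\epsilon=T^{-C}$, where $C$ is
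large. It uses polynomially many samples, so it succeeds with probability at
least $2/3-o(1)$. Its output multiplied by $\int_\Omega d$ is then accurate,
and Lemma \ref{lem:decode} leads to the same contradiction.
\end{proof}

\begin{remark}
If the regression problem is hard to approximate within a fixed power of $N$,
then Theorem \ref{thm:main} excludes overhead $k^c$ for some $c>0$.
Polynomial hardness of sparse regression is obtained in
\cite[Theorem 3]{FKT15} from a form of the projection games conjecture.
\end{remark}

\section{Conclusion}\label{sec:conc}
We have determined when a signal can be decomposed efficiently into a number
of Gaussians within a polylogarithmic factor of the minimum. This is possible
for spherical Gaussians in every fixed dimension. Under a standard complexity
assumption it is impossible for ellipsoidal Gaussians in every dimension from
two on, even if an almost polynomial factor is allowed. The additional
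sparsity that ellipsoids offer thus cannot always be found, whether by greedy
pursuit, by expectation maximization or by any other efficient method.

Both results are asymptotic, and we have not optimized their exponents. The
lower bound is a worst-case statement, and its proof uses positive weights,
inverse polynomial accuracy and very elongated components. We do not know
whether it persists for signed weights, or which natural conditions on
experimental density maps rule it out.

\end{document}
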